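\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}

\title{$L_p$ Subsampling with $O(d^{p/2})$ Rows for Every $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study how many reweighted rows of an $n\times d$ matrix $X$ are needed to
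  preserve $\norm{X\beta}_p$, for all $\beta$, up to a factor $1\pm\eps$.  For
  $p>2$, $\Omega(d^{p/2})$ rows can be necessary.  The upper bound that
  Bourgain, Lindenstrauss and Milman obtained in 1989 by sampling with Lewis
  weights is larger by a factor $\log d$.  We remove this factor for every
  real $p>2$, showing that $O_p(d^{p/2}\eps^{-2}\log^{16}\frac2\eps)$ rows
  suffice.  Hence every $d$-dimensional subspace of $L_p$ embeds into
  $\ell_p^m$ with distortion $1+\eps$ and $m=O_{p,\eps}(d^{p/2})$, which is the
  optimal order in $d$.  The proof rests on a partial coloring theorem for
  sums of $p$th powers of linear forms, whose error depends neither on the
  dimension nor on the number of forms.
\end{abstract}

\section{Introduction}

In $\ell_p$ regression we are given $X\in\R^{n\times d}$ and $y\in\R^n$, and
we minimize $\norm{X\beta-y}_p$.  When $n\gg d$ it is natural to keep only a
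few rows, either to save computation or because labels are costly.  Guarantees
of both kinds start from one requirement: the rows that are kept should
preserve the norm on the column space of $X$.

\begin{problem}[$\ell_p$ row subsampling]\label{prob}
  Given $X\in\R^{n\times d}$ with rows $x_1,\dots,x_n$, find weights
  $s\in\R^n_{\ge0}$ with at most $m$ nonzero entries such that
  \begin{equation}\label{eq:embed}
    (1-\eps)\norm{X\beta}_p^p\le\sum_{i=1}^n s_i|x_i^\top\beta|^p
    \le(1+\eps)\norm{X\beta}_p^p\qquad\text{for all }\beta\in\R^d .
  \end{equation}
\end{problem}

The standard solution draws rows independently, in proportion to their Lewis
weights.  For fixed $\eps$ this gives $m=O(d\log d)$ when $p=1$ or $p=2$, and
$m=O(d^{p/2}\log d)$ when $p>2$.  The lower bound is
$\Omega(d^{\max(1,p/2)})$.  Is the logarithm a feature of $\ell_p$, or only of
independent sampling?  This is an old question in the local theory of Banach
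spaces; see the survey~\cite{JS01}.  The logarithm has been removed for
$p=2$~\cite{BSS12}, for even integers~\cite{Sch11}, and very recently for
$p=1$~\cite{RR26} and $0<p\le2$~\cite{Disc26}.  We treat all the remaining
exponents.

\begin{theorem}[Informal]\label{thm:informal}
  For every $p>2$, Problem~\ref{prob} has a solution with
  $m=O_p\big(\frac{1}{\eps^2}d^{p/2}\,\mathrm{polylog}\frac1\eps\big)$.
\end{theorem}

By approximating a basis with simple functions, one embeds any
finite-dimensional subspace of $L_p$ almost isometrically into some
$\ell_p^n$.  So Theorem~\ref{thm:informal} and the classical lower bound
(Section~\ref{sec:lower}) give the following.

\begin{corollary}
  Fix $p>2$ and $0<\eps<1$.  The least $m$ such that every $d$-dimensional
  subspace of real $L_p$ embeds linearly into $\ell_p^m$ with distortion at
  most $1+\eps$ is $\Theta_{p,\eps}(d^{p/2})$.
\end{corollary}

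These are results on the number of rows; we do not claim a polynomial-time
algorithm.  We also do not know whether the power of $\log\frac1\eps$ is
needed.

\subsection{Related Work}

\paragraph{Lewis weight sampling:}
The weights go back to Lewis~\cite{Lew78}.  Talagrand~\cite{Tal90} used them
to get $O(\eps^{-2}d\log d)$ rows for $p=1$.  For $p>2$, Bourgain,
Lindenstrauss and Milman~\cite{BLM89} obtained $O_{p,\eps}(d^{p/2}\log d)$
rows, and Ledoux and Talagrand~\cite{LT91} obtained
$O_p(\eps^{-2}d^{p/2}\log^2d\,\log\frac d\eps)$.  The latter bound is still
better than ours when $\eps$ is small enough in terms of $d$.  Cohen and
Peng~\cite{CP15} made Lewis weight sampling algorithmic.

\paragraph{Active regression:}
Parulekar, Parulekar and Price~\cite{PPP21}, whose paper was our starting
point, and independently Chen and Derezi\'nski~\cite{CD21}, showed that Lewis
weight sampling solves $\ell_1$ regression even if only the sampled labels are
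seen.  This was extended to other $p$ in~\cite{MMWY22}.  These bounds inherit
the logarithms of the underlying embedding.  For $p=2$, Chen and
Price~\cite{CP19} avoided the logarithm by randomizing the construction
of~\cite{BSS12}.

\paragraph{Embeddings without logarithms:}
Schechtman's theorem for $p=2k$ applies~\cite{BSS12} to the tensors
$x_i^{\otimes k}$, so it needs $|t|^p$ to be a polynomial.  The results
of~\cite{RR26,Disc26} concern $p\le2$.  The preprint~\cite{CDFS26} announces a
bound without logarithms for all $p\ge1$.  Later work such as~\cite{Li26}
continues to list the logarithmic bounds as the best known for $p>2$, and we
have neither verified nor used that announcement.

\paragraph{Our approach.}
Following Reis and Rothvoss~\cite{RR20,RR26}, we discard a constant fraction
of the rows at a time by means of a partial coloring.  Following~\cite{BLM89},
we split $|t|^p$ according to the size of $t$ and use nets in $\ell_\infty$.
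The new ingredient is a local form of these nets (Lemma~\ref{lem:key}), which
we obtain by modifying the rows until their Gram matrix is sparse at every
scale (Lemma~\ref{lem:split}).  Along the way we use the perceptron mistake
bound~\cite{Nov62} and the usual count of connected sets from cluster
expansions~\cite{KP86}.

\section{Preliminaries: Subspace Embeddings and Partial Colorings}

Throughout, $p>2$ is fixed.  The letter $C$ denotes constants that depend only
on $p$ and may change from line to line.  For matrices, $\ip{\cdot}{\cdot}$
and $\norm{\cdot}_F$ are the Frobenius inner product and norm.

\begin{definition}[Subspace Embeddings]
  Given $s\in\R^n_{\ge0}$, let $S$ be the matrix with one row
  $s_i^{1/p}e_i^\top$ for each $i$ with $s_i>0$.  We call $S$ an
  $\eps$-embedding for $X$ if~\eqref{eq:embed} holds.  A random $S$ is
  \emph{unbiased} if $\E s_i=1$ for every $i$.
\end{definition}

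\begin{remark}
  If $S$ is an $\eps$-embedding for $[X~y]$, then any minimizer of
  $\norm{SX\beta-Sy}_p^p$ minimizes $\norm{X\beta-y}_p^p$ up to a factor
  $\frac{1+\eps}{1-\eps}$.  If $y$ is unknown, an unbiased embedding for $X$
  alone still gives a constant factor; see Appendix~\ref{app:regression}.
\end{remark}

We use the partial coloring theorem of Lovett and Meka.

\begin{theorem}[\cite{LM15}]\label{thm:LM}
  Let $v_1,v_2,\dots\in\R^n$ and $\alpha_1,\alpha_2,\dots\ge0$ satisfy
  $\sum_j e^{-\alpha_j^2/16}\le n/16$.  Then there is $\chi\in[-1,1]^n$ with
  at least $n/2$ entries in $\{\pm1\}$ such that
  $|\ip{\chi}{v_j}|\le\alpha_j\norm{v_j}_2$ for all $j$.
\end{theorem}

In~\cite{LM15} there are finitely many vectors, and the entries are
arbitrarily close to $\pm1$.  The form above follows by compactness.

\subsection{Properties of Lewis Weights}

Let $X$ have rank $d$.  By~\cite{Lew78} (see also~\cite{CP15}) there are
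$w_1,\dots,w_n\ge0$, the $\ell_p$ Lewis weights, with $\sum_iw_i=d$ and
\[
  w_i^{2/p}=x_i^\top M^{-1}x_i,\qquad M=\sum_i w_i^{1-2/p}x_ix_i^\top .
\]
We need only one consequence, proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:lewis}
  Let $K=n/(2d^{p/2})$.  There are a set $R$ of at least $n/2$ rows and
  vectors $a_i\in\R^d$, $i\in R$, with $\norm{a_i}_2\le1$, such that the
  following holds.  Whenever $\norm{X\beta}_p=1$, some $z$ with
  $\norm{z}_2\le1$ satisfies $\ip{a_i}{z}=K^{1/p}x_i^\top\beta$ for all
  $i\in R$.
\end{lemma}

\section{Proof Overview}

\begin{theorem}\label{thm:main}
  Let $p>2$, $0<\eps<1$ and $X\in\R^{n\times d}$.  There is an unbiased random
  $S$ that is always an $\eps$-embedding for $X$ and always has at most
  $C\,d^{p/2}\eps^{-2}\log^{16}\frac2\eps$ rows.
\end{theorem}

\paragraph{Embeddings from colorings.}
Multiplying the weight of row $i$ by $1+\chi_i$ deletes the rows with
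$\chi_i=-1$.  In view of Lemma~\ref{lem:lewis}, the error of this step is
controlled by the next theorem.  Its bound involves neither $N$ nor $d$.

\begin{theorem}\label{thm:color}
  Let $A\in\R^{N\times d}$ have rows $a_i$ with $\norm{a_i}_2\le1$, let
  $K\ge2$, and put
  \[
    T=\{z\in\R^d:\ \norm{z}_2\le1,\ \norm{Az}_p^p\le K\}.
  \]
  There is $\chi\in[-1,1]^N$ with at least $N/4$ entries in $\{\pm1\}$ such
  that
  \[
    \sup_{z\in T}\Big|\sum_{i=1}^N\chi_i|\ip{a_i}{z}|^p\Big|
    \le C\sqrt K\log^8K .
  \]
\end{theorem}

\paragraph{Where the logarithm comes from.}
To accuracy $\delta$ in $\ell_\infty$, the vector $Az$ is a combination of
$O(\delta^{-2})$ columns of the Gram matrix $AA^\top$.  Naming each column
takes $\log N$ bits, and a union bound for random signs pays for all these
bits.  A partial coloring, however, can satisfy on the order of $N$
constraints at no cost.  This suggests cutting $Az$ into disjoint parts and
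charging each part only for the information it carries beyond its location.

\begin{definition}[Dictionaries]\label{def:dict}
  A \emph{dictionary} is a finite indexed family $\D$ of nonzero vectors in
  $\R^N$, called \emph{patterns}, with costs $c(P)\ge0$ such that
  \[
    \sum_{P\in\D:\ P_i\ne0}e^{-c(P)}\le1\qquad\text{for every }i\in[N].
  \]
  Its \emph{width} is the largest size of the support of a pattern.
\end{definition}

Summing over $i$ gives $\sum_Pe^{-c(P)}\le N$, which is the type of bound that
Theorem~\ref{thm:LM} asks for.  Our key lemma approximates $Az$ by disjoint
patterns of total cost $\delta^{-2}\,\mathrm{polylog}(K/\delta)$.

\paragraph{Making the Gram matrix sparse.}
If each column of $AA^\top$ had few non-negligible entries, we could group the
$O(\delta^{-2})$ columns into connected clusters and use the clusters as
patterns.  In general $AA^\top$ is dense.  But we may subtract from $a_i$ any
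combination of rows whose coefficients are small in $\ell_{p/(p-1)}$, since by
H\"older's inequality this hardly changes $\ip{a_i}{z}$ on $T$.  We use this
freedom to write most rows as short sums of pieces.  Ignoring logarithms of
$K/\delta$, a piece at scale $L$ has squared norm $1/L$ and correlates with
only $e^{L}$ rows.  Such a piece costs $L$ times more to name, but it makes
$L$ times more progress in the perceptron algorithm.

\subsection{Lower Bounds}\label{sec:lower}

The order $d^{p/2}$ is optimal even for arbitrary linear
embeddings~\cite{BDGJN77}.  We recall why.  Let the rows of $X$ be
$2^{-d/p}\sigma$ for $\sigma\in\{\pm1\}^d$.  By Khintchine's inequality,
$\norm{\beta}_2\le\norm{X\beta}_p\le\sqrt p\norm{\beta}_2$.  Suppose
$Y\in\R^{m\times d}$ satisfies
$\frac12\norm{X\beta}_p\le\norm{Y\beta}_p\le2\norm{X\beta}_p$ for all $\beta$.
Then each row of $Y$ has Euclidean norm at most $2\sqrt p$, and averaging over
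$\beta\in\{\p
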